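# Size-Optimal Robust RBF Finite Automata for All $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of RBF (radial basis function) units needed to implement an $m$-state deterministic finite automaton is studied when every connection is subject to analog noise of magnitude $\varepsilon$. For every $\ell_p$ norm and a class of activation functions including the Gaussian, this number is determined up to a constant factor at all noise levels $\varepsilon=m^{-\beta}$, apart from two critical exponents. For the Euclidean norm it is $\Theta(m\varepsilon^3/\log m)$ if $\beta<1/6$, $\Theta(\sqrt{m\log m})$ if $1/6<\beta<1/4$, and $\Theta(\sqrt m)$ if $\beta>1/4$. These sizes are achieved with two updates per input bit, which is the minimum. At small constant noise every finite $p$ requires $\Theta(m/\log m)$ units, and no norm allows $o(\sqrt{m\log m})$.

*Key words:* Radial basis function; Finite automaton; Analog noise; Network size; Lower bound

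## 1 RBF Networks, Norms, and Analog Noise

An RBF unit responds to the distance between its input and a stored center [3], whereas a perceptron responds to a weighted sum. For perceptrons, the cost of implementing finite automata is a classical subject. Following Alon, Dewdney and Ott [2], it was shown by Horne and Hush [9] and by Indyk [10] that $O(\sqrt m)$ threshold units suffice for $m$ states. Finite automata are also the natural benchmark for robust analog networks, since noise confines such networks to regular languages [14].

Automata were represented in networks mixing RBF and perceptron layers in [6]. The work closest to ours is that of Šorel and Šíma [17], who used RBF units alone. Their network has $O(\sqrt{m\log m})$ units with the maximum norm, spends three updates per input bit, and admits any nonconstant activation function. For the Gaussian and many other smooth functions it tolerates a constant noise level. They asked for a generalization to other norms, notably the Euclidean one.

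The robustness of maximum-norm units was later exploited in feedforward classifiers [20]. Tradeoffs between width and robustness are known for ReLU networks that memorize data [4]. In those works only the external input is perturbed.

The present paper answers the question of Šorel and Šíma and determines what robustness costs in each $\ell_p$ norm. Let $1\le p<\infty$ and $\bar p=\max(2,p-1)$. For bell-shaped activation functions and noise $\varepsilon=m^{-\beta}$, the optimal network size turns out to be

$$
\begin{cases}
\Theta\left(m\varepsilon^{p+1}/\log m\right) & \text{for } 0<\beta<\frac1{2p+2},\\[2pt]
\Theta\left(\sqrt{m\log m}\right) & \text{for } \frac1{2p+2}<\beta<\frac1{2\bar p},\\[2pt]
\Theta\left(\sqrt m\right) & \text{for } \beta>\frac1{2\bar p}.
\end{cases} \tag{1}
$$

In addition, the size bound of [17] is extended to every norm, its time overhead is reduced to two, and its optimality at constant noise is proved.

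The article is arranged as follows. Section 2 fixes the model and Section 3 gives the constructions. Their main ingredient is that a constant number of units can store a table of almost $\varepsilon^{-(p+1)}$ bits if the address is suitably encoded. The encodings rely on a Kashin-type property of random matrices [11], on Spencer's discrepancy theorem [18], and on rejection sampling as used in [7].

Section 4 proves the matching lower bounds by compressing an arbitrary robust network. Each unit is approximated by a random sample of its connections, in the manner of Maurey [15]. The approximation is then replaced by a weighted-majority predictor [12], of which only the mistakes are recorded. Recording mistakes is an idea of Aaronson [1], and the link between randomized representations and mistake bounds appears in [5]. Section 5 illustrates the Euclidean case, and Section 6 lists open problems.

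## 2 Preliminaries

### 2.1 Noisy Recurrent RBF Networks

We use the model of [17] with the noise made explicit. A norm is fixed on each $\Re^n$. A network of *size* $s$ is an oriented graph without multiple edges on units $1,\dots,s$. A unit $j$ with $n_j$ incoming edges has a *center* $\vec c_j\in\Re^{n_j}$ and a *width* $b_j>0$. Its input vector $\vec x_j^{(t)}$ lists the states of the incoming units in increasing order of their indices.

The initial states lie in $[0,1]$. A *schedule* $\alpha_1,\alpha_2,\dots$, independent of the input string, says which units are updated at each step. For $j\in\alpha_{t+1}$,

$$
y_j^{(t+1)}=\sigma\left(\frac{\|\vec x_j^{(t)}+\vec e_j^{(t)}-\vec c_j\|}{b_j}\right),\qquad \|\vec e_j^{(t)}\|_\infty\le\varepsilon, \tag{2}
$$

and the other units keep their states. The noise vectors are otherwise arbitrary. Thus, as in the stability condition of [17], each unit must withstand every small perturbation of its own input. We say that the unit *receives* $\vec x+\vec e$. A unit that is never updated serves as a constant.

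Unless stated otherwise, $\sigma:[0,\infty)\to[0,1]$ is a *bell function*. This means that it is nonincreasing, nonconstant and continuously differentiable, and that for some constant $\Lambda$ and all $\xi\ge0$,

$$
|\sigma'(\xi)|\le\Lambda,\qquad \sigma(\xi)\ge1-\Lambda\xi^2,\qquad \sigma(2\xi)\le\sigma(\xi)^2. \tag{3}
$$

The last condition makes $\sigma$ decay at least exponentially. Examples are $e^{-\xi^2}$, $1/\cosh\xi$ and $\max(0,1-\xi^2)^2$.

### 2.2 Robust RBF Neuromata

A *neuromaton* with *time overhead* $\tau$ has distinct units inp and out, and input values $\varrho(0),\varrho(1)\in[0,1]$. For a binary string $w$, unit inp is held at $\varrho(w_i)$ at times $\tau(i-1),\dots,\tau i-1$. The neuromaton recognizes a language $L$ *$\varepsilon$-robustly* if there are intervals $J_0,J_1\subseteq[0,1]$ at distance at least $2\varepsilon$ such that, for every $w$ and all noise vectors,

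$$
y_{\rm out}^{(\tau|w|)}\in J_1 \ \text{ for } w\in L,\qquad y_{\rm out}^{(\tau|w|)}\in J_0\ \text{ for } w\notin L.
$$

Let $S(m,\varepsilon,\tau)$ be the least size that suffices for the language of every $m$-state deterministic finite automaton. For the $\ell_p$ norm we write $S_p$. This quantity does not increase with $\tau$, because idle steps can be inserted.

### 2.3 RBF Circuits

A unit *carries* the bit $z$ if its state is within $\varepsilon$ of $z$. Other units then receive a value within $2\varepsilon$ of $z$. An *RBF circuit* is an acyclic network whose layers are updated one after another. It *computes* a vector Boolean function $f$ if, for all noise vectors, its outputs carry $f(\vec z)$ whenever its inputs carry $\vec z$.

We write $[N]=\{0,\dots,N-1\}$, identify numbers with their binary codes, and denote by $[E]$ the truth value of a statement $E$. Besides standard probabilistic inequalities, two known results are used, with absolute constants $C_0,C_1$.

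* (Vapnik and Chervonenkis [19].) For every distribution on $\{-1,1\}^B$ and every $n\ge C_0B$, there is a sequence of $n$ points of $\{-1,1\}^B$ in which the frequency of each halfspace is within $1/32$ of its probability.
* (Spencer [18]; see [13] for the rounding form.) For every $A\in[-1,1]^{B\times n}$ and $\vec w\in[-1,1]^n$, there is $\vec w'\in\{-1,1\}^n$ with $\|A(\vec w-\vec w')\|_\infty\le C_1\sqrt B$.

## 3 The Construction of Robust RBF Neuromata

Fix $\sigma$, a finite $p\ge1$, and a small constant $0<\delta<1$. Implied constants may depend on these. We assume that $m$ is sufficiently large and that $\varepsilon$ is below a sufficiently small constant. Put

$$
k=\varepsilon^{-(p+1)},\qquad D=1+\frac{\log m}{\log(1/\varepsilon)}.
$$

Lemma 1 supplies the basic gates, Lemmas 2–4 show how to store tables, and Lemma 5 assembles the circuits.

**Lemma 1** *(a) One unit computes a conjunction of $n\le\varepsilon^{-1/7}$ literals.*

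*(b) Let $r\ge\varepsilon$, and suppose that the state $y$ of a unit satisfies either $|y-v|\le r$ or $|y-v|\ge9r$. Two further units produce the bit 0 in the first case and the bit 1 in the second.*

**PROOF.** (a) Take the satisfying assignment as the center and $\varepsilon^{1/3}$ as the width. If the conjunction holds, the received distance is at most $2n\varepsilon$, so the state is at least $1-4\Lambda n^2\varepsilon^{4/3}\ge1-\varepsilon$. Otherwise the distance is at least $1/2$, and the state is at most $\varepsilon$ by exponential decay.

(b) The first unit has center $v$ and a width $b$ with $\sigma(2r/b)=\varepsilon^{1/4}$. It receives a distance at most $2r$ or at least $8r$. By (3), its state is at least $\varepsilon^{1/4}$ or at most $\varepsilon$, respectively. The second unit reads the first, with center 0 and width $\varepsilon^{1/3}$. Its state is at most $\sigma(\varepsilon^{-1/12}/2)\le\varepsilon$ or at least $1-4\Lambda\varepsilon^{4/3}\ge1-\varepsilon$, respectively. $\Box$

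By part (a) and De Morgan's laws, a conjunction or disjunction of $n\le m^2$ literals is computed by a tree of $O(n)$ units and depth $O(D)$.

We say that a unit *reads* an integer $d\ge0$ with *gap* $\gamma$ and *error* $\eta\ge\varepsilon$ if, for some fixed $R>0$, its received vector always satisfies

$$
\left|\frac{\|\vec x+\vec e-\vec c\|_p^p}{R}-1-\gamma d\right|\le\eta. \tag{4}
$$

Fix $\xi_0>0$ with $\sigma'(\xi_0)<0$, so that $0<\sigma(\xi_0)<1$. Let $\psi(t)=\sigma(\xi_0(1+t)^{1/p})$. Choose $0<\gamma_0\le1/32$ so that $\psi'$ lies between two negative constants on $[-2\gamma_0,2\gamma_0]$.

A unit satisfying (4) is always given the width $R^{1/p}/\xi_0$. If $\gamma d\le\gamma_0$ and $\eta\le\gamma_0$, its state is then $\psi(\gamma d)+O(\eta)$. Hence there is a constant $K$, depending only on $\sigma$ and $p$, such that Lemma 1(b) recovers a bit $d\in\{0,1\}$ whenever

$$
K\eta\le\gamma\le\gamma_0. \tag{5}
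$$

**Lemma 2** *For $n\ge C_0B$ there is a matrix $A\in\{-1,1\}^{B\times n}$ such that every $\vec v\in\Re^B$ with $\|\vec v\|_2\le n/32$ equals $A\vec w$ for some $\vec w\in[-1,1]^n$.*

**PROOF.** Let $\vec a$ be uniform in $\{-1,1\}^B$ and let $\|\vec z\|_2=1$. The variable $X=\langle\vec a,\vec z\rangle$ is symmetric, with $EX^2=1$ and $EX^4\le3$. The Paley–Zygmund inequality gives $P(X\ge1/2)\ge3/32$. Take the points provided by [19] as the columns of $A$. For every unit vector $\vec z$, at least $n/16$ columns satisfy $\langle\vec a,\vec z\rangle\ge1/2$, whence $\|A^{T}\vec z\|_1\ge n/32$. The left side is the support function of the compact convex set $A[-1,1]^n$, which therefore contains the required ball. $\Box$

**Lemma 3** *Let $2\le N\le M\le2m$ be powers of two with $N\le k\varepsilon^{\delta}$. Any $r$ Boolean functions on $[M]$ are computed by an RBF circuit of depth $O(D)$ and size*

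$$
O\left(N+(r+\log M)\,M/N\right).
$$

**PROOF.** First let $M=N$. Let $G_0$ be the least power of two with $G_0\ge\varepsilon^{1-p-\delta/2}$, and put $G=\min(G_0,N)$ and $B=N/G$. Then $B\le\varepsilon^{-2+3\delta/2}$, so

$$
(\varepsilon+\varepsilon^pG)\sqrt B\le3\varepsilon^{\delta/4}. \tag{6}
$$

Fix an integer $C_2\ge\max(C_0,2C_1K/\gamma_0)$, put $n=C_2B$, and take $A$ from Lemma 2. Write the argument as $(g,i)\in[G]\times[B]$ and encode it by the $2Gn=O(N)$ bits

$$
z_{g',l,a}=[g'=g\text{ and }A_{il}=a],\qquad g'\in[G],\ l\in[n],\ a=\pm1.
$$

Let $f$ be one of the given functions, and put $\gamma=\gamma_0/\sqrt B$. For each $g$, the vector $\gamma nf(g,\cdot)$ has Euclidean norm at most $n/32$. By Lemma 2 and Spencer's theorem there is $\vec w_g\in\{-1,1\}^n$ with

$$
|(A\vec w_g)_i-\gamma nf(g,i)|\le C_1\sqrt B\qquad\text{for all } i.
$$

Connect a unit with center $\vec0$ to the $Gn$ bits $z_{g',l,w_{g'l}}$. On the argument $(g,i)$, exactly $(n+(A\vec w_g)_i)/2$ of these bits are ones. Each one contributes $1+O(\varepsilon)$ to the $p$th power of the received distance, and each zero contributes at most $(2\varepsilon)^p$. With $R=n/2$ and $d=f(g,i)$, the left side of (4) is therefore at most

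$$
\frac{C_1\sqrt B}{n}+O(\varepsilon+\varepsilon^pG)\le\frac{2C_1}{C_2\sqrt B}=:\eta .
$$

Here (6) is used, and it also gives $\eta\ge\varepsilon$. Condition (5) holds by the choice of $C_2$, so three units compute $f$ from the code.

It remains to compute the code. Given the $n$ functions $i\mapsto[A_{il}=1]$ on $[B]$, each code bit is a conjunction of $O(\log(1/\varepsilon))$ literals and takes one unit. These $n$ functions are constants if $B=1$, and are otherwise computed recursively. The recursion has at most $\lceil2(p+1)/\delta\rceil$ levels, and the domain sizes decrease geometrically. This gives size $O(N+r)$ and constant depth.

For $M>N$ apply Shannon's decomposition [16]. Write the argument as $(i,j)\in[N]\times[M/N]$ and compute all $rM/N$ restrictions to a fixed $j$ as above. Compute the $M/N$ indicators of the values of $j$, using $O(\log M)$ units each. Select the right restrictions by conjunctions and disjunctions, using $O(rM/N)$ units. $\Box$

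For sparse tables, a larger shared code allows a unit to store more.

**Lemma 4** *There is a constant $\kappa>0$ with the following property. Let $k,N\le m$, and let $\mathcal T$ be a family of at most $m^2$ subsets of $[N]$, each of size at most $\kappa k\ln m$. Then there are $n=O(km^\delta)$ Boolean functions $f_1,\dots,f_n$ on $[N]$ such that, for each $T\in\mathcal T$, three units compute $[i\in T]$ from $f_1(i),\dots,f_n(i)$.*

**PROOF.** Put $a=\varepsilon^{p-1}/2$ and $\gamma=K'\varepsilon\le\gamma_0$, where the constant $K'$ is chosen at the end. Let $f$ be a random Boolean function on $[N]$ whose values are independent and equal 1 with probability $a$. Define

$$
W_T(f)=\prod_{i\in T}(1+t_i),\qquad t_i=\begin{cases}\gamma&\text{for } f(i)=1,\\ -a\gamma/(1-a)&\text{for } f(i)=0.\end{cases}
$$

Here $|t_i|<1$, $Et_i=0$ and $Et_i^2\le2a\gamma^2=K'^2/k$. By independence,

$$
EW_T=1,\qquad E\big(W_Tf(i)\big)=a(1+\gamma[i\in T]). \tag{7}
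$$

Let $H=m^{\delta/2}$, $j=1+\lceil6/\delta\rceil$ and $\kappa=2^{-j}K'^{-2}$. Since $(1+t)^j\le1+jt+2^jt^2$ for $|t|\le1$, we have $EW_T^j\le\exp(2^jK'^2|T|/k)\le m$. Consequently,

$$
E\max(W_T-H,0)\le m/H^{j-1}\le m^{-2}\le a\varepsilon. \tag{8}
$$

Draw $n=\lceil C_3Hk\ln m\rceil$ independent copies $f_l$ of $f$, where $C_3$ is a large absolute constant. For each $T$, put each $l$ independently into a set $Z_T$ with probability $\min(W_T(f_l),H)/H$. Let

$$
R=na/H\ge(C_3/2)\,\varepsilon^{-2}\ln m .
$$

The number $X_{T,i}$ of indices $l\in Z_T$ with $f_l(i)=1$ is binomial. By (7) and (8), its mean is within $\varepsilon R$ of $R(1+\gamma[i\in T])$. Also $|Z_T|$ is binomial with mean at most $R/a$. By Chernoff's bounds, each of the inequalities

$$
|X_{T,i}-R(1+\gamma[i\in T])|\le2\varepsilon R,\qquad |Z_T|\le2R/a
$$

fails with probability at most $2e^{-\varepsilon^2R/6}$. There are at most $2m^3$ of them, so we can fix an outcome satisfying all.

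Connect a unit with center $\vec0$ to the bits $f_l(i)$, $l\in Z_T$. The $p$th power of its received distance is

$$
X_{T,i}(1+O(\varepsilon))+O(\varepsilon^pR/a)=R\,(1+\gamma[i\in T]+O(\varepsilon)).
$$

The implied constants here depend only on $p$. Hence (5) holds for a sufficiently large constant $K'$. $\Box$

**Lemma 5** *Let $\nu=\lceil\log_2(m+1)\rceil$. Every $f:\{0,1\}^\nu\to\{0,1\}^\nu$ is computed by an RBF circuit of depth $O(D)$ and size*

*(a) $O(m/(k\log m))$, if $k\le m^{1/2-3\delta}$;*

*(b) $O(\sqrt{m\log m})$, if $\varepsilon=m^{-\beta}$ for a fixed $\beta>1/(2p+2)$;*

*(c) $O(\sqrt m)$, if $\varepsilon=m^{-\beta}$ for a fixed $\beta>1/(2\bar p)$.*

**PROOF.** Put $M=2^\nu$. In (b) and (c), $\delta$ is chosen sufficiently small in terms of $\beta$ and $p$. Part (b) is Lemma 3 with $r=\nu$ and $N=\Theta(\sqrt{m\log m})$.

For the other parts, let $Q=\Theta(m^\delta)$ be a power of two. The output splits into a constant number of digits from $[Q]$, so we may assume that $f:[M]\to[Q]$. It suffices to compute the bits $[f=d]$, $d\in[Q]$, since $O(Q\log Q)$ further units yield the binary code. For a power of two $N$ specified below, write the argument as $(i,j)\in[N]\times[M/N]$ and call $j$ the *row*.

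(a) Let $\lambda=\lfloor\kappa k\ln m\rfloor$ and $Q\lambda\le N<2Q\lambda$. Cut each set $\{i:f(i,j)=d\}$ into as few pieces of size at most $\lambda$ as possible. A row yields at most $N/\lambda+Q\le2N/\lambda$ pieces, so there are $O(m/\lambda)$ pieces in total.

Apply Lemma 4 to these pieces. Its $O(km^\delta)$ functions on $[N]$ are computed by Lemma 3, where the smaller parameter is the largest power of two $N_0\le k\varepsilon^\delta$. Since $N/N_0=O(m^{2\delta}\log m)$, this costs

$$
O(km^{3\delta}\log m)=O(\sqrt m\log m)=O(m/\lambda)
$$

units. The row indicators cost $O((M/N)\log m)=O(m/\lambda)$ units. Conjoin the membership bit of each piece with the indicator of its row, and take one disjunction for each $d$. The total size is $O(m/\lambda)$.

(c) Let $N=\Theta(\sqrt m)$ and $\gamma=\varepsilon Q$. We may assume that $Q^5\le1/\varepsilon$. Each indicator of a value of $i$ or $j$ now takes one unit. We first construct, for each row $j$, a *table unit* that reads $f(i,j)$ with gap $\gamma$ and error $O(\varepsilon)$. The assumption on $\beta$ leaves two cases.

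*Case $\beta(p-1)>1/2$.* Connect the unit to the $N$ indicators of $i$, with center coordinates $c_i=1-(1+\gamma f(i,j))^{1/p}$. Then $|c_i|\le\varepsilon Q^2$. The active coordinate contributes $1+\gamma f(i,j)+O(\varepsilon)$ to the $p$th power of the distance. The others contribute at most $N(3\varepsilon Q^2)^p$, which is $O(\varepsilon)$ for small $\delta$. Thus (4) holds with $R=1$.

*Case $\beta>1/4$.* Take $A$ from Lemma 2 with $B=N$ and $n=\lceil C_0N\rceil$. The bits $x_l=[A_{il}=1]$ are shared by all rows, and they cost $O(N)$ units by Lemma 3. For small $\delta$ we have $2\gamma Q\sqrt N\le1/32$, so some $\vec w\in[-1,1]^n$ satisfies $(A\vec w)_i=2n\gamma f(i,j)$ for all $i$. Choose $c_l\in[0,1]$ with $(1-c_l)^p-c_l^p=w_l$. Then

$$
\sum_l|x_l-c_l|^p=R_0+\tfrac12(A\vec w)_i,\qquad R_0=\tfrac12\sum_l\big((1-c_l)^p+c_l^p\big)\le n/2.
$$

Add a constant zero input with center coordinate $(n-R_0)^{1/p}$. For exact inputs, the $p$th power of the distance is now $n(1+\gamma f(i,j))$. Errors change the distance by at most $2\varepsilon(n+1)^{1/p}$, so (4) holds with $R=n$.

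In both cases the table unit has state $v_d+O(\varepsilon)$, where $d=f(i,j)$ and $v_d=\psi(\gamma d)$. Note that $v_d-v_{d+1}=\Theta(\varepsilon Q)$.

Next, give each row a *gating unit*. Its inputs are the table unit and the row indicator, its width is $b=\varepsilon Q^3\le\varepsilon^{1/3}$, and its center is $(v_0+b\xi_0,1)$. In an unselected row its state is at most $\sigma(1/(2b))\le\varepsilon$. In the selected row its state is

$$
v'_d+O(Q^{-3}),\qquad v'_d=\sigma\big(\xi_0+(v_0-v_d)/b\big).
$$

The levels $v'_d$ are monotone in $d$, have spacing $\Theta(Q^{-2})$, and lie within $O(1/Q)$ of $\sigma(\xi_0)$.

Finally, divide the rows into groups of $Q$. Connect the gating units of each group to one unit with center $\vec0$ and width $\sigma(\xi_0)/\xi_0$. If the selected row is outside the group, this unit receives a distance $O(Q\varepsilon)$ and has state $1-o(1)$. Otherwise it receives $v'_d+O(Q^{-3})$ and has state $v''_d+O(Q^{-3})$. The levels $v''_d$ again have spacing $\Theta(Q^{-2})$ and are close to $\sigma(\xi_0)<1$.

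For each group and each $d$, Lemma 1(b) with $v=v''_d$ and $r=\Theta(Q^{-3})$ therefore tests whether the selected row is in the group and $f=d$. There are $M/N=O(\sqrt m)$ such tests, and disjunctions over the groups complete the circuit. $\Box$

**Theorem 6** *Let $\varepsilon=m^{-\beta}$ with $\beta$ in one of the ranges in (1). Every $m$-state automaton has an $\varepsilon$-robust RBF neuromaton with the $\ell_p$ norm and time overhead $\tau=2$ whose size is at most of the order given in (1). For sufficiently small constant $\varepsilon$, size $O(m/\log m)$ is achieved with $\tau=O(\log m)$.*

**PROOF.** Take $\varrho(z)=z$ and encode states by $\nu$ bits. Write $qu$ for the state reached from $q$ on the string $u$.

For constant $\varepsilon$, use Lemma 5(a) with $\delta=1/12$ to compute $q0$, $q1$ and their acceptance bits from a register holding $q$. Select by the input bit, and copy the results to the register and to out. This takes $O(D)=O(\log m)$ steps. All units of the register again carry bits, so errors do not accumulate.

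For $\varepsilon=m^{-\beta}$, the circuits of Lemma 5 have depth at most a constant $d_0$. We process the input in blocks, as in linear speedup [8]. Fix an integer $\ell$ with $2\ell\ge d_0+4$. Let $u_1,u_2,\dots$ be the input blocks of length $\ell$, and put $q_i=q_0u_1\cdots u_i$. Add a formal state $q_{-1}$ that every block takes to $q_0$, and let $u_0$ be arbitrary. The *forecast* of a state $q$ is the constant-size list of bits

$$
[\,qvv'\text{ is accepting}\,],\qquad |v|=\ell,\quad 1\le|v'|\le\ell.
$$

Round $i$ consists of the $2\ell$ steps in which $u_i$ arrives. At its start, a register holds $q_{i-2}$, the forecast of $q_{i-2}$, and $u_{i-1}$.

For each of the $2^\ell$ blocks $u$, two circuits from Lemma 5 compute $q_{i-2}u$ and its forecast. Three more layers select the results for $u=u_{i-1}$, so they are ready by step $2\ell-1$. Meanwhile a buffer copies the $t$th bit of $u_i$ at step $2t-1$. At step $2\ell$ the register copies the new state, its forecast, and the buffer.

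To produce the output, a ring of $\ell$ units, shifted at even steps, indicates the current position $t$ in the block. For each pair $(v,v')$, one unit computes at every odd step the conjunction of these conditions:

* the current position is $|v'|$;
* the stored block is $v$;
* the first $|v'|-1$ buffer bits followed by inp spell $v'$;
* the stored forecast for $(v,v')$ is 0.

One of these conjunctions holds exactly when the input read so far is rejected. At every even step, out computes the conjunction of their negations. Its initial state handles the empty string.

All additional conjunctions have constant fan-in, so Lemma 1(a) applies for large $m$. The network consists of a constant number of circuits from Lemma 5 and $O(\log m)$ other units. $\Box$

Time overhead one is impossible at any size. Indeed, without noise the last bit affects out only through $|\varrho(w_{|w|})-c_{\rm inp}|$, where $c_{\rm inp}$ is the corresponding center coordinate of out, and it does so monotonically. Hence the outputs on $w0$ and $w1$ are weakly ordered in the same way for all $w$. The parity language requires opposite strict orders for $w=0$ and $w=1$.

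**Corollary 7** *With time overhead two, every $m$-state automaton is implemented by*

*(a) $O(\sqrt{m\log m})$ units with an arbitrary norm, $\varepsilon$-robustly for some $\varepsilon>0$ depending on $m$ and the norm;*

*(b) $O(\sqrt{m\log m})$ noise-free units with the maximum norm and any nonconstant activation function, within the exact representation of [17];*

*(c) $O(\sqrt m)$ units with the maximum norm, $m^{-\beta}$-robustly for any fixed $\beta>0$.*

**PROOF.** By [17, Lemma 1], the functions of Lemma 5 have depth-3 circuits of $O(\sqrt{m\log m})$ NAND gates over literals. With these circuits, the proof of Theorem 6 yields a network consisting only of conjunctions of literals. For a fixed fan-in, the proof of Lemma 1(a) works in any norm once $\varepsilon$ is small enough, by the equivalence of norms. This gives (a).

For (b), replace each conjunction by the exact NAND unit of [17, Lemma 2] and reverse the literals that refer to it. The output is thereby complemented, so start from the complementary automaton.

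For (c), use the first table unit of Lemma 5(c) with $c_i=-\gamma f(i,j)$. Its received distance is $1+\gamma f(i,j)+O(\varepsilon)$, because the active coordinate dominates. The rest of the argument is unchanged, with $\psi(t)=\sigma(\xi_0(1+t))$. $\Box$

## 4 Lower Bounds for Robust RBF Neuromata

In this section $\varepsilon$ is below a sufficiently small constant and $\varepsilon\ge m^{-O(1)}$. The networks have at most $m$ units. Nothing is assumed about how they represent automaton states.

Put $\theta=\varepsilon/4$, and let $Y$ be the set of multiples of $\theta$ in $[0,1]$. For a unit with input vector $\vec x\in[0,1]^n$, define

$$
I(\vec x)=\left\{\sigma(\|\vec x'-\vec c\|/b)+t\ :\ \|\vec x'-\vec x\|_\infty\le2\theta,\ |t|\le2\theta\right\}.
$$

By continuity this is an interval, and it meets $Y$.

An *imitation* is a run in which the initial states and input values are rounded down to $Y$, and every updated unit takes some value in $I(\vec x)\cap Y$. By induction, every imitation stays within $2\theta$ of a noisy computation (2). Indeed, each $\vec x'$ above is then within $4\theta=\varepsilon$ of the true input vector. Since $J_0$ and $J_1$ are at distance at least $8\theta$, a fixed threshold in $Y$ separates the outputs of all imitations on accepted strings from those on rejected strings.

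We will show that imitations have short descriptions. Call a unit *trivial* if one value in $Y$ belongs to $I(\vec x)$ for all $\vec x$.

**Lemma 8** *For an arbitrary norm, let $\Gamma=\max\{\|\vec z\|:\vec z\in[-1,1]^n\}$. A nontrivial unit with $n$ inputs satisfies $\theta^2\Gamma\le b\le\Gamma/\theta^2$ and $\|\vec c\|\le2\Gamma/\theta^3$.*

**PROOF.** We may assume that $\sigma(1/\theta)\le\theta$ and $\Lambda\theta\le1$. Let $\vec z$ attain $\Gamma$. One of the points $\vec x\pm2\theta\vec z$ has distance at least $2\theta\Gamma$ from $\vec c$. So if $b<\theta^2\Gamma$, then $0\in I(\vec x)$ for all $\vec x$.

If $b>\Gamma/\theta^2$, the noise-free output is within $\Lambda\theta^2\le\theta$ of its value at $\vec0$. Rounding that value shows that the unit is trivial.

If $b\le\Gamma/\theta^2$ and $\|\vec c\|>2\Gamma/\theta^3$, then $\|\vec x-\vec c\|/b\ge1/\theta$, and again $0\in I(\vec x)$ for all $\vec x$. $\Box$

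Now consider the $\ell_p$ norm with $p<\infty$, and put

$$
u_i=|x_i-c_i|+\theta,\qquad F(\vec x)=\sum_iu_i^p,\qquad U(\vec x)=\sum_iu_i^{p-1}.
$$

Moving every coordinate away from the center by $t\in[0,2\theta]$ gives $\|\vec x'-\vec c\|_p^p=\sum_i(u_i-\theta+t)^p$. For $u\ge\theta$ we have $(u-\theta)^p\le u^p-\theta u^{p-1}$ and $(u+\theta)^p\ge u^p+\theta u^{p-1}$. Therefore

$$
[F-\theta U,\,F+\theta U]\subseteq\{\|\vec x'-\vec c\|_p^p:\|\vec x'-\vec x\|_\infty\le2\theta\}. \tag{9}
$$

Let $\mathcal H$ be a finite family of functions from network states to $Y$. It *approximates* a unit on a set of network states if there is a distribution on $\mathcal H$ such that, at each state in the set, a random $h\in\mathcal H$ takes a value in $I(\vec x)$ with probability at least $3/4$.

**Lemma 9** *(a) There is a family with $\log|\mathcal H|=O(\varepsilon^{-(p+1)}\log m)$, independent of the architecture, centers and widths, that approximates every nontrivial unit everywhere.*

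*(b) For each list of $n$ incoming units and each $\vec z\in[0,1]^n$, there is a family with $\log|\mathcal H|=O(\varepsilon^{-\bar p}\log m)$, independent of the center and width, that approximates every nontrivial unit with this list wherever $U(\vec x)\ge U(\vec z)/2$.*

**PROOF.** Let $r=p+1$ in (a) and $r=\bar p$ in (b). We will write $F=F_0+\sum_i\Delta_i$ and find weights $\omega_i>0$, independent of $\vec x$, and numbers $\mu_i=\mu_i(\vec x)$ such that

$$
\Delta_i^2\le\omega_i\mu_i,\qquad \sum_i\mu_i=O(U(\vec x)),\qquad \omega:=\sum_i\omega_i=O(\theta^{2-r}U(\vec x)). \tag{10}
$$

For (a), let $v_i\ge\theta$ be the minimum of $u_i$ over $x_i\in[0,1]$. Put $F_0=\sum v_i^p$ and $\Delta_i=u_i^p-v_i^p$. We have

$$
v_i\le u_i\le v_i+1\le2v_i/\theta, \tag{11}
$$

so $0\le\Delta_i\le pu_i^{p-1}$. Thus (10) holds with $\omega_i=(v_i+1)^{p-1}$ and $\mu_i=p^2u_i^{p-1}$.

For (b), let $v_i=|z_i-c_i|+\theta$ and $d_i=|x_i-z_i|\le1$. Put $F_0=\sum(v_i^p+d_i^p)$ and $\Delta_i=u_i^p-v_i^p-d_i^p$. Each of $u_i,v_i,d_i$ is at most the sum of the other two. Applying the mean value theorem to $u_i^p-d_i^p$, or alternatively to $u_i^p-v_i^p$, gives

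$$
|\Delta_i|\le(p+1)\min(v_i,d_i)\,(u_i+v_i)^{p-1}.
$$

Since $u_i+v_i\le2v_i+1$, the first condition in (10) holds with

$$
\omega_i=\min(v_i,1)^2(2v_i+1)^{p-1},\qquad \mu_i=(p+1)^2(u_i+v_i)^{p-1}.
$$

The second follows from $U(\vec z)\le2U(\vec x)$. So does the third, because $\omega_i\le3^{p-1}\theta^{2-\bar p}v_i^{p-1}$. This inequality is clear for $v_i\ge1$, and for $\theta\le v_i\le1$ it follows from $v_i^{3-p}\le\theta^{2-\bar p}$.

In both cases, sample each $i$ independently with probability $\pi_i=\min(1,C\theta^{-r}\omega_i/\omega)$, where $C$ is a large constant. Set

$$
\hat F=F_0+\sum_{i\text{ sampled}}\Delta_i/\pi_i.
$$

Then $E\hat F=F$. By (10), the variance is at most $\theta^r\omega\sum_i\mu_i/C=O(\theta^2U^2/C)$. By the inequalities of Chebyshev and Markov, with probability at least $3/4$ we have $|\hat F-F|\le\theta U$ and at most $8C\theta^{-r}$ sampled indices. In that event, by (9), the number $\sigma(\max(\hat F,0)^{1/p}/b)$ is the output of the unit at some $\vec x'$ within $2\theta$ of $\vec x$.

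As a function of the network state, this number is specified by the names of the sampled units, their values $c_i$ and $1/\pi_i$, one additive constant, and $b$. In (b), the terms $d_i^p$ are determined by the given list and $\vec z$. By Lemma 8, all these parameters, as well as $1/b$, are at most $m^{O(1)}$ in absolute value.

Since $\sigma$ is Lipschitz and $t\mapsto t^{1/p}$ is Hölder continuous, rounding each parameter to $O(\log m)$ bits changes the function by at most $\theta$. Rounding its value down to $Y$ adds at most $\theta$, so in the above event the result lies in $I(\vec x)$. Let $\mathcal H$ consist of all such rounded functions with at most $8C\theta^{-r}$ sampled units. Larger samples are mapped to an arbitrary member of $\mathcal H$. $\Box$

One cannot simply substitute a sampled function for each unit, since its later inputs would depend on the sample. The next lemma avoids this dependence.

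**Lemma 10** *Let $\mathcal H$ approximate a unit on a set of network states. A predictor that knows only $\mathcal H$ is shown states from this set one at a time, and guesses a value in $I(\vec x)\cap Y$. After a mistake it is told a correct value. Some deterministic predictor makes at most $7\log_2|\mathcal H|$ mistakes on every sequence.*

**PROOF.** Give each $h\in\mathcal H$ initial weight one, and always guess the least weighted median of their values. After a mistake, the correct value reveals on which side of the guess the interval $I(\vec x)$ lies. Double the weights of the functions whose values are strictly on that side. The total weight grows by a factor of at most $3/2$.

Under the approximating distribution, the doubled functions have probability at least $3/4$. After $T$ mistakes, some function has therefore been doubled at least $3T/4$ times. Thus $2^{3T/4}\le|\mathcal H|(3/2)^T$, which gives the bound. $\Box$

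**Theorem 11** *Let $\tau=O(\log m)$ and $s=S(m,\varepsilon,\tau)$. For every norm,*

$$
s=\Omega\left(\sqrt{\frac{m\log m}{\log(1/\varepsilon)}}\right). \tag{12}
$$

*For the $\ell_p$ norm with $p<\infty$, moreover,*

$$
s=\Omega\left(\frac{m\varepsilon^{p+1}}{\log m}\right), \tag{13}
$$

$$
s^2+s\,\varepsilon^{-\bar p}\log^3m=\Omega(m\log m). \tag{14}
$$

**PROOF.** We may assume that $s\le m$. Let $\nu=\lfloor\log_2(m/3)\rfloor$. For $f:\{0,1\}^\nu\to\{0,1\}^\nu$, consider the language

$$
L_f=\{uf(u):u\in\{0,1\}^\nu\}.
$$

It has an automaton with at most $3\cdot2^\nu\le m$ states: one for each prefix shorter than $\nu$, one for each expected suffix of length at most $\nu$, and a sink. There are $2^{\nu2^\nu}$ such languages, so any description scheme needs $\Omega(m\log m)$ bits for one of them.

We describe $L_f$ through imitations of its neuromaton on all strings of length $2\nu$, taken in a fixed order. These involve $m^{O(1)}$ unit updates in total. First record the following:

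* the network size and the names of inp and out;
* the rounded initial state and input values;
* the output threshold and its accepting side;
* the first $2\nu\tau$ sets of the schedule;
* the trivial units and their fixed values.

This takes $O(s\log^2m)$ bits. The nontrivial units can be described in three ways.

For (12), record the incoming list of each unit, its width rounded up to a multiple of $\theta^{10}\Gamma$, and its center rounded to a $\theta^4\Gamma$-net of the ball of radius $2\Gamma/\theta^3$. By comparing volumes, there is such a net with at most $(1+4\theta^{-7})^n$ points in any norm. By Lemma 8, the argument of $\sigma$ changes by at most $\theta^2+3\theta^3$, so the output changes by at most $\theta$. Rounding outputs down to $Y$ thus gives an imitation. Hence

$$
s^2\log(1/\varepsilon)+s\log^2m=\Omega(m\log m),
$$

which implies (12).

For (13), let each unit use the predictor of Lemma 10 with the family of Lemma 9(a), keeping its weights from one string to the next. The unit takes the guessed value if it is correct, and the supplied correct value otherwise. These runs are imitations. To reproduce them, it suffices to record for each mistake its position in the sequence of updates and the correct value, which takes $O(\log m)$ bits. Each unit makes $O(\varepsilon^{-(p+1)}\log m)$ mistakes. Thus $s\,\varepsilon^{-(p+1)}\log^2m=\Omega(m\log m)$.

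For (14), record all incoming lists, using $s^2$ bits. Proceed as before with Lemma 9(b), taking for $\vec z$ the first input vector that the unit sees. Whenever an input vector with $U(\vec x)<U(\vec z)/2$ appears, record its position, set $\vec z=\vec x$, and restart the predictor.

By (11), $U$ varies by a factor of at most $(2/\theta)^{p-1}$ on $[0,1]^n$, so each unit restarts $O(\log m)$ times. Between restarts it makes $O(\varepsilon^{-\bar p}\log m)$ mistakes, each recorded in $O(\log m)$ bits. The whole description has $O(s^2+s\,\varepsilon^{-\bar p}\log^3m)$ bits. $\Box$

If the schedule is fixed in advance, for example to fully parallel updates, it need not be recorded. The theorem then holds for all $\tau\le m^{O(1)}$.

We can now state the main result.

**Theorem 12** *Let $\sigma$ be a bell function and $1\le p<\infty$. For every fixed $\beta>0$ other than $1/(2p+2)$ and $1/(2\bar p)$, and for $2\le\tau=O(\log m)$, the size $S_p(m,m^{-\beta},\tau)$ is given by (1). For the maximum norm and the same $\tau$, it is $\Theta(\sqrt m)$ for every fixed $\beta>0$.*

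*For sufficiently small constant $\varepsilon$ and a sufficiently large constant $C$,*

$$
S_p(m,\varepsilon,\lceil C\log m\rceil)=\Theta(m/\log m).
$$

**PROOF.** The upper bounds are Theorem 6 and Corollary 7(c). Bound (13) matches them in the first range of (1) and at constant noise. In the second range $\varepsilon^{-\bar p}\log^3m=o(\sqrt m)$, so (14) gives $\Omega(\sqrt{m\log m})$. In the remaining cases (12) gives $\Omega(\sqrt m)$. $\Box$

## 5 An Example: Gaussian Units with the Euclidean Norm

Let $\sigma(\xi)=e^{-\xi^2}$ and $p=2$. Theorem 12 gives the following sizes.

| Noise $\varepsilon$ | Optimal size | Time overhead achieved |
|---|---|---|
| small constant | $\Theta(m/\log m)$ | $O(\log m)$ |
| $m^{-1/12}$ | $\Theta(m^{3/4}/\log m)$ | 2 |
| $m^{-1/5}$ | $\Theta(\sqrt{m\log m})$ | 2 |
| $m^{-1/3}$ | $\Theta(\sqrt m)$ | 2 |

The third line shows why a new construction is needed. A Euclidean conjunction unit with $n$ inputs, centered at its satisfying assignment, fails once $\varepsilon\sqrt n\ge1$. The circuit of [17] has fan-in about $\sqrt m$, so translating it gate by gate in this way breaks down near $\varepsilon=m^{-1/4}$.

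Lemma 3 instead uses roughly $G=1/\varepsilon$ blocks of $B=1/\varepsilon^2$ entries. The useful signal $\sqrt B$, the noise $\varepsilon B$ on the ones, and the noise $\varepsilon^2GB$ on the zeros are then of the same order. One unit stores about $\varepsilon^{-3}$ entries, which moves the limit to $m^{-1/6}$. By (13), this exponent is best possible.

For comparison, the Gaussian maximum-norm gates of [17, Section 5] map input errors of at most $0.05$ to output errors of at most $0.0455$. That network is therefore $0.004$-robust in our sense. By (12), its size $O(\sqrt{m\log m})$ is optimal at constant noise among all norms. By (13), no finite $p$ attains it.

## 6 Conclusions and Open Problems

The construction of RBF neuromata extends to every norm (Section 3). For the $\ell_p$ norms and bell functions, the constructed networks have optimal size for the given noise level (Section 4), and at polynomially small noise they also have optimal time overhead.

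The exact order at the two critical exponents remains open, as does the least time overhead that permits size $O(m/\log m)$ at constant noise. Our lower bounds use the fact that different connections may be perturbed differently. It would be interesting to know the optimal size when all readers of a unit receive the same perturbed value. Finally, the codes in Lemmas 3 and 4 are obtained probabilistically, and explicit ones would be welcome.

## References

[1] S. Aaronson, Limitations of quantum advice and one-way communication, *Theory of Computing* **1** (2005) 1–28.

[2] N. Alon, A.K. Dewdney and T.J. Ott, Efficient simulation of finite automata by neural nets, *Journal of the ACM* **38** (1991) 495–514.

[3] D.S. Broomhead and D. Lowe, Multivariable functional interpolation and adaptive networks, *Complex Systems* **2** (1988) 321–355.

[4] A. Egosi, G. Yehudai and O. Shamir, Logarithmic width suffices for robust memorization, arXiv:2502.11162 (2025).

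[5] V. Feldman and D. Xiao, Sample complexity bounds on differentially private learning via communication complexity, arXiv:1402.6278 (2014).

[6] P. Frasconi, M. Gori, M. Maggini and G. Soda, Representation of finite state automata in recurrent radial basis function networks, *Machine Learning* **23** (1996) 5–32.

[7] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, The communication complexity of correlation, *IEEE Transactions on Information Theory* **56** (2010) 438–449.

[8] J. Hartmanis and R.E. Stearns, On the computational complexity of algorithms, *Transactions of the AMS* **117** (1965) 285–306.

[9] B.G. Horne and D.R. Hush, Bounds on the complexity of recurrent neural network implementations of finite state machines, *Neural Networks* **9** (1996) 243–252.

[10] P. Indyk, Optimal simulation of automata by neural nets, in: *Proceedings of STACS'95* (LNCS **900**, Springer, Berlin, 1995) 337–348.

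[11] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Mathematics of the USSR-Izvestiya* **11** (1977) 317–333.

[12] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, *Information and Computation* **108** (1994) 212–261.

[13] L. Lovász, J. Spencer and K. Vesztergombi, Discrepancy of set-systems and matrices, *European Journal of Combinatorics* **7** (1986) 151–160.

[14] W. Maass and P. Orponen, On the effect of analog noise in discrete-time analog computations, *Neural Computation* **10** (1998) 1071–1095.

[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, in: *Séminaire d'Analyse Fonctionnelle 1980–1981* (École Polytechnique, Palaiseau, 1981).

[16] C.E. Shannon, The synthesis of two-terminal switching circuits, *Bell System Technical Journal* **28** (1949) 59–98.

[17] M. Šorel and J. Šíma, Robust RBF finite automata, *Neurocomputing* **62** (2004) 93–110.

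[18] J. Spencer, Six standard deviations suffice, *Transactions of the AMS* **289** (1985) 679–706.

[19] V.N. Vapnik and A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and Its Applications* **16** (1971) 264–280.

[20] B. Zhang, T. Cai, Z. Lu, D. He and L. Wang, Towards certifying L-infinity robustness using neural networks with L-inf-dist neurons, arXiv:2102.05363 (2021).
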